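# TIGHT SCENARIO-FREE BOUNDS FOR DISTRIBUTIONALLY ROBUST LINEAR FRACTIONAL PROGRAMMING IN THE SIMPLEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a worst-case expectation of $K$ linear ratios over a polytope contained in the standard simplex of $\mathbb R^n$. Suppose that on the simplex each ratio varies by at most $\Gamma$ and each denominator by a factor of at most $\kappa$, and let $\omega=\Gamma(\kappa-1)$. The iteration bound of Kim and Mehrotra for this problem is exponential in $K$. We give a deterministic branching algorithm that attains additive accuracy $\epsilon$ with $n^{\mathcal O(\omega/\epsilon)}$ exactly solved convex programs, for every $K$ and every compact convex ambiguity set. For polyhedral ambiguity sets these are second order cone programs. If $\epsilon\le\min\{\Gamma,\omega\}/1024$ and $n\ge(\omega/\epsilon)^{16}$, every algorithm that accesses the feasible set only through convex programs needs $n^{\Omega(\omega/\epsilon)}$ of them in the worst case, even without ambiguity. If also $((\omega/\epsilon)\ln n)^2\le K\le n$, a uniform approximation of the objective needs $n^{\Theta((\omega/\epsilon)\ln K)}$ convex pieces in the worst case. Adaptive branching can therefore use superpolynomially fewer convex programs than any uniformly accurate mixed binary formulation has pieces. The constants in our exponents are far from practical.

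**Key words.** Linear fractional programming, distributionally robust optimization, second order cone approximations, oracle complexity, mixed integer convex formulations

**AMS subject classifications.** 90C26, 90C32, 90C60

## 1. Introduction

We study the number of convex programs needed to solve

$$
\vartheta^*:=\min_{x\in\mathcal X}\psi(x),\qquad \psi(x):=\max_{p\in\mathcal U}\sum_{k=1}^Kp_kr_k(x),\qquad r_k(x):=\frac{c_k^Tx}{d_k^Tx}, \tag{1.1}
$$

where, for given $\Gamma>0$ and $\kappa>1$,

- (A1) $\mathcal X$ is a non-empty polytope in $\Delta_n:=\{x\in\mathbb R^n_+\mid\mathbf 1^Tx=1\}$, with $n\ge2$.
- (A2) $0<d_{kj}\le\kappa d_{kj'}$ for all $k\in[K]$ and $j,j'\in[n]$.
- (A3) $|r_k(x)-r_k(x')|\le\Gamma$ for all $k\in[K]$ and $x,x'\in\Delta_n$.
- (A4) $\mathcal U$ is a non-empty compact convex set of probability vectors.

A point $x\in\mathcal X$ is *$\epsilon$-optimal* if $\psi(x)\le\vartheta^*+\epsilon$. Throughout, $\omega:=\Gamma(\kappa-1)$.

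Problem (1.1) is the model of Kim and Mehrotra [14] in barycentric coordinates:

- A singleton $\mathcal U$ gives the stochastic linear fractional program. Other choices give their moment, total variation, Wasserstein and divergence models with finite support.
- For affine ratios on a general polytope, choose $n$ points whose convex hull contains the polytope and at which all denominators are positive. The weights of a convex combination are then the variables. The vertices of the polytope always qualify, although there may be exponentially many. If an enclosing simplex qualifies, $n$ is the dimension plus one.

The algorithm SOC-B of [14] bisects boxes that have one coordinate per scenario and solves a second order cone program (SOCP) on each box. Its iteration bound [14, Theorem 5.2] is a product of $K$ factors of order $\epsilon^{-1/2}$. The number of scenarios also limits the experiments in [14], where the distributionally robust instances have $K\le25$. We ask how far this dependence on $K$ can be reduced.

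### 1.1. Contributions

We show that it can be removed. For every $\epsilon>0$, our algorithm solves at most $n^{C\omega/\epsilon}$ convex programs, where $C$ is an absolute constant (Theorem 5.3). The scenarios and the ambiguity set affect the size of these programs but not the bound on their number. As in [14], subproblems and arithmetic are treated as exact. The bound of [14] remains the better one when $K$ is fixed and $\epsilon\to0$.

The exponent is optimal up to a constant factor, simultaneously in $\Gamma$, $\kappa$ and $\epsilon$, provided that

$$
0<\epsilon\le\min\{\Gamma,\omega\}/1024,\qquad n\ge(\omega/\epsilon)^{16}. \tag{1.2}
$$

The lower bound (Theorem 6.2) applies to randomized algorithms that access $\mathcal X$ by minimizing arbitrary convex functions over it. It uses a singleton $\mathcal U$, so distributional robustness costs at most a constant factor in the worst-case exponent. For explicitly given instances with $\Gamma=1$ and $\kappa=2$, the exponential time hypothesis also forces an exponent of order $1/\epsilon$ (Theorem 6.3).

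Finally, adaptivity is necessary. Both the mixed binary SOCP in [14, Section 3.3] and the grid counted in the proof of [14, Theorem 5.2] approximate the whole epigraph of $\psi$ by a union of convex sets. Under (1.2) and for $((\omega/\epsilon)\ln n)^2\le K\le n$, the worst-case size of the smallest such union is $n^{\Theta((\omega/\epsilon)\ln K)}$ (Proposition 7.1 and Theorem 7.2). At fixed $\Gamma$, $\kappa$ and $\epsilon$, the size can be $n^{\Omega(\ln n)}$ even for a Wasserstein ball with a suitable ground metric (Theorem 7.3).

### 1.2. Organization of this Paper

Section 2 discusses related work. Sections 3 and 4 develop the approximations and the algorithm, and Section 5 analyzes them. Section 6 contains the lower bounds for algorithms, and Section 7 treats mixed binary formulations. Three auxiliary proofs are in Appendix A.

## 2. Literature Review

### 2.1. Linear Fractional Programming

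Minimizing a sum of two linear ratios is NP-hard [19]. Fully polynomial approximation schemes exist for a fixed number of positive ratios [10, 20], with running times exponential in that number. For a variance-regularized robust model, Bose, Sinha and Mai [7] reduce the number of scenarios by clustering and sampling before solving a mixed integer SOCP. From [14] we take the idea of controlling the nonconvexity of a ratio by squares of affine functions, which makes the error second order.

### 2.2. Approximation over the Simplex

*Sampling approaches.* Maurey's empirical method replaces a point of $\Delta_n$ by the average of a few sampled vertices. It underlies the algorithms in [5, 8, 16]. For (1.1) with $\Gamma$ and $\kappa$ fixed, it gives $n^{\mathcal O(\epsilon^{-2}\ln 2K)}$ subproblems. For a single quadratic objective, a grid with $n^{\mathcal O(1/\epsilon)}$ points suffices [6].

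The closest general result that we know is due to Cheng et al. [9]. They remove the factor $\ln K$ for objectives that are Lipschitz and *noise stable*, meaning that corrupting a small random fraction of the inputs does little harm. Assuming the hardness of planted clique, they show that Lipschitz continuity alone does not permit a polynomial-time approximation scheme. A worst-case expected cost need not be noise stable, because one scenario can determine its value. To our knowledge, no bound polynomial in $n$ and $K$ at fixed $\omega/\epsilon$ was known for general ambiguity sets.

*Adaptive approaches.* The clustering algorithms of Bădoiu, Har-Peled and Indyk [4] and Abbasi et al. [1] find a violated requirement, branch on how to repair it, and bound the length of a correct branch. The latter work handles general norm objectives through subgradients. Our algorithm follows this pattern, with multiplicative updates and a potential of the kind used in mistake bounds for online learning [17]. The new ingredient is a deterministic branching rule whose gain in potential is proportional to the logarithm of the number of children used to obtain it.

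## 3. Second Order Cone Approximations

### 3.1. Quadratic Majorants

Fix a *center* $y\in\Delta_n$, which need not belong to $\mathcal X$. Let $\mu:=\Gamma\kappa/(\kappa-1)\ge\Gamma$ and define

$$
a_k(x):=\frac{c_k^Tx-r_k(y)d_k^Tx}{d_k^Ty},\qquad b_k(x):=\frac{d_k^Tx}{d_k^Ty}-1,\qquad q_k(x):=\frac{a_k(x)^2}{2\mu}+\frac{3\mu\, b_k(x)^2}{2}.
$$

The functions $a_k$ and $b_k$ are affine and vanish at $y$. Let $e_1,\dots,e_n$ denote the vertices of $\Delta_n$.

**PROPOSITION 3.1.** *For all $k\in[K]$, $x\in\Delta_n$ and $j\in[n]$:*

1. $|r_k(x)-r_k(y)-a_k(x)|\le q_k(x)$.
2. *Both $a_k(e_j)^2/\mu$ and $\mu b_k(e_j)^2$ are at most $\omega(1+b_k(e_j))$.*

*Proof.* See Appendix A.1. $\square$

### 3.2. The Node Problem

The convex quadratic $\bar r_k:=r_k(y)+a_k+q_k$ satisfies $r_k\le\bar r_k\le r_k+2q_k$ on $\Delta_n$. Consider

$$
\bar\vartheta(y):=\min_{x\in\mathcal X}\max_{p\in\mathcal U}\sum_kp_k\bar r_k(x). \tag{3.1}
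$$

This is a convex program. If $\mathcal U$ is a polytope, dualizing the inner maximum makes it an SOCP. By the minimax theorem it has a saddle point $(\bar x,\bar p)$. Put $Q:=\sum_k\bar p_kq_k$.

**PROPOSITION 3.2.** *For every $x\in\mathcal X$, we have $\psi(\bar x)\le\bar\vartheta(y)\le\psi(x)+2Q(x)$.*

*Proof.* The first inequality follows from $r_k\le\bar r_k$. The saddle point property gives $\bar\vartheta(y)\le\sum_k\bar p_k\bar r_k(x)\le\sum_k\bar p_kr_k(x)+2Q(x)$, which proves the second. $\square$

Thus all substantially better points are far from $y$ in one Euclidean seminorm, which the subproblem itself selects.

For scalars or vectors $Z_1,\dots,Z_n$, write $\langle Z\rangle_x:=\sum_jx_jZ_j$. Define $A_j\in\mathbb R^{2K}$ by

$$
A_j:=\frac1{\sqrt{4\omega}}\left(\sqrt{\frac{\bar p_k}{2\mu}}\,a_k(e_j),\ \sqrt{\frac{3\mu\bar p_k}{2}}\,b_k(e_j)\right)_{k\in[K]}.
$$

The definitions and part 2 of Proposition 3.1 give, for $x\in\Delta_n$,

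$$
\langle A\rangle_y=0,\qquad\|\langle A\rangle_x\|^2=\frac{Q(x)}{4\omega},\qquad\langle\|A\|^2\rangle_x\le\frac12\Big(1+\sum_k\bar p_kb_k(x)\Big). \tag{3.2}
$$

## 4. Adaptive Branching Algorithm

Set

$$
\delta:=\sqrt{\frac{\epsilon}{8\omega}},\qquad\eta:=\frac{\delta}{80},\qquad\tau:=\frac{\delta^2}{800}=\frac{\epsilon}{6400\,\omega},\qquad L:=\Big\lfloor\frac{\ln n}{\tau}\Big\rfloor .
$$

A *node* is a pair $(y,\ell)$ of a strictly positive center and an integer level $\ell\ge0$. It represents the region

$$
\mathcal X(y,\ell):=\Big\{x\in\mathcal X\ \Big|\ \sum_jx_j\ln(ny_j)\ge\tau\ell\Big\}, \tag{4.1}
$$

which is empty if $\ell>L$.

Children are obtained by reweighting $y$ along sign vectors. In dimension $D$, trying all members of a suitable list of sign vectors costs $D^{\mathcal O(1)}$ children and gains only one level. We instead combine about $\log_2D$ sign vectors along a walk in an expander. This still costs $D^{\mathcal O(1)}$ children and gains about $\log_2D$ levels.

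### 4.1. Sign Vectors and Walks

For $m\ge1$ and $D\le2^m$, fix distinct $\alpha_1,\dots,\alpha_D\in\mathbb F_{2^m}$. Each polynomial $f$ of degree at most three over this field defines a vector with entries $h_i=(-1)^{\operatorname{Tr}f(\alpha_i)}$. Let $\mathcal H(m,D)$ be the resulting list of $16^m$ vectors.

The entries of a uniformly chosen $h$ are four-wise independent uniform signs (see, e.g., [2]). Hence $\mathbb E(h^Tv)^4\le3\|v\|^4$ for every $v$, and

$$
\mathbb E(h^Tv)^2=\|v\|^2,\qquad\mathbb E|h^Tv|\ge\|v\|/\sqrt3, \tag{4.2}
$$

where the last bound follows from Hölder's inequality.

For every positive integer $q$, the Margulis–Gabber–Galil construction gives an explicit 8-regular undirected multigraph on $q^2$ vertices whose nontrivial adjacency eigenvalues have absolute value at most $5\sqrt2$ [12, Theorem 8.2]. Take $q=4^m$, identify the vertices with $\mathcal H(m,2^{m-1})$, and let $\mathcal G_m$ be the sixth power of this graph. Its degree is $2^{18}$. Since $(50/64)^3<1/2$, the nontrivial eigenvalues of its transition matrix lie in $[0,1/2]$.

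### 4.2. Children of a Node

Let $\Sigma:=\langle AA^T\rangle_y$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Because $y>0$, its range contains every $A_j$. Because $\langle A\rangle_y=0$, its rank is at most $n-1$. Express the $A_j$ in an orthonormal eigenbasis, appending zero coordinates and eigenvalues if necessary.

For $1\le m\le\lceil\log_2n\rceil$, let $A_j^{(m)}$ consist of coordinates $2^{m-1},\dots,2^m-1$ of $A_j$. These blocks contain all nonzero coordinates. Let $\operatorname{clip}(t)$ be the point of $[-1/6,1/6]$ nearest to $t$.

The list $\mathcal Y_m$ has one entry for each choice of

- a scale $R>0$ with $R^2\in\{2^{-m},2^{-m+1},\dots,4\}$,
- a walk $h_1,\dots,h_m$ in $\mathcal G_m$, and
- signs $\sigma_1,\dots,\sigma_m\in\{\pm1\}$.

With $B_j:=A_j^{(m)}/R$, this entry is the positive probability vector

$$
y'_j:=\frac{y_jW_j}{\langle W\rangle_y},\qquad W_j:=\exp\Big(-\frac92m\eta^2\|B_j\|^2\Big)\prod_{i=1}^m\Big(1+\operatorname{clip}(\eta\sigma_ih_i^TB_j)\Big). \tag{4.3}
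$$

In particular,

$$
|\mathcal Y_m|\le(m+3)\,16^m\,2^{18(m-1)}\,2^m\le2^{24m}. \tag{4.4}
$$

### 4.3. Main Loop

**Algorithm 4.1**

1. Start with a list containing the node $(\mathbf 1/n,0)$, and set $\vartheta_{\rm best}\leftarrow+\infty$.
2. While the list is non-empty:
   - Remove a node $(y,\ell)$ and compute a saddle point $(\bar x,\bar p)$ of (3.1).
   - If $\bar\vartheta(y)<\vartheta_{\rm best}$, set $\vartheta_{\rm best}\leftarrow\bar\vartheta(y)$ and $x_{\rm best}\leftarrow\bar x$.
   - For each $1\le m\le\min\{\lceil\log_2n\rceil,L-\ell\}$ and each $y'\in\mathcal Y_m$, add $(y',\ell+m)$ to the list.
3. Return $x_{\rm best}$.

Apart from (3.1), the work per created node is one eigendecomposition and a number of elementary operations polynomial in $n$ and $K$.

## 5. Convergence Analysis

We need a moment bound for expander walks. It is a variant of the bounds of Gillman [11] and Lezaud [15].

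**LEMMA 5.1.** *Let $h_1,\dots,h_m$ be a random walk in $\mathcal G_m$ with a uniform starting vertex. If $f$ is a function on the vertices with $|f|\le1/6$, then*

$$
\mathbb E\prod_{i=1}^m(1+f(h_i))\le\exp\big(m(\mathbb Ef+2\mathbb Ef^2)\big).
$$

*Proof.* See Appendix A.2. $\square$

The next theorem is the main step.

**THEOREM 5.2.** *Let $0<\epsilon\le\Gamma$, let $y>0$ be a center, and let $x\in\Delta_n$ satisfy $Q(x)\ge\epsilon/2$. Then there are $m\le\lceil\log_2n\rceil$ and $y'\in\mathcal Y_m$ such that*

$$
\sum_jx_j\ln\frac{y'_j}{y_j}\ge\tau m. \tag{5.1}
$$

*Proof.* The left side of (5.1) is linear in $x$ and nonpositive at $x=y$. It therefore suffices to prove (5.1) at some point of the segment from $y$ to $x$, and we may assume $Q(x)=\epsilon/2$. Then

$$
\Big(\sum_k\bar p_kb_k(x)\Big)^2\le\sum_k\bar p_kb_k(x)^2\le Q(x)/\mu\le1.
$$

By (3.2),

$$
\|\langle A\rangle_x\|=\delta,\qquad\langle\|A\|^2\rangle_x\le1,\qquad\operatorname{tr}\Sigma\le\tfrac12 .
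$$

*Choice of the block and the scale.* Define

$$
S_m:=\langle\|A^{(m)}\|^2\rangle_x+2^{m-1}\lambda_{2^{m-1}}+2^{-m}.
$$

The eigenvalues are nonincreasing, so $\sum_m2^{m-1}\lambda_{2^{m-1}}\le2\operatorname{tr}\Sigma\le1$. Thus $\sum_mS_m\le3$. Since $\sum_m\|\langle A^{(m)}\rangle_x\|^2=\delta^2$, some $m$ satisfies $\|\langle A^{(m)}\rangle_x\|^2\ge\delta^2S_m/3$.

Fix this $m$. As $2^{-m}\le S_m\le3$, one of the permitted scales has $S_m\le R^2<2S_m$. For this scale, put $v:=\langle B\rangle_x$. Then

$$
\|v\|^2\ge\delta^2/6,\qquad\langle\|B\|^2\rangle_x\le1,\qquad\langle B\rangle_y=0,\qquad\langle BB^T\rangle_y\preceq2^{1-m}I. \tag{5.2}
$$

*Choice of the walk and the signs.* Let $\sigma(h)=1$ if $h^Tv\ge0$ and $\sigma(h)=-1$ otherwise. Take a random walk with uniform starting vertex and use $\sigma_i=\sigma(h_i)$ in (4.3). Every outcome belongs to $\mathcal Y_m$, so it suffices to prove (5.1) in expectation.

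Let $u:=\mathbb E[\sigma(h)h]$. For every vector $w$, we have $|u^Tw|\le\mathbb E|h^Tw|\le\|w\|$. Hence $\|u\|\le1$. By (4.2) and (5.2),

$$
u^Tv=\mathbb E|h^Tv|\ge\delta/\sqrt{18}\ge\delta/5 .
$$

*The numerator in (4.3).* For all real $t$,

$$
|t-\operatorname{clip}(t)|\le\tfrac32t^2,\qquad\ln(1+\operatorname{clip}(t))\ge\operatorname{clip}(t)-\operatorname{clip}(t)^2\ge t-\tfrac52t^2 .
$$

Each $h_i$ is uniform, so

$$
\mathbb E\langle\ln W\rangle_x\ge m\big(\eta\,u^Tv-7\eta^2\langle\|B\|^2\rangle_x\big)\ge m\big(\eta\delta/5-7\eta^2\big). \tag{5.3}
$$

*The denominator in (4.3).* Fix $j$, and let $t_j:=\eta u^TB_j$ and $f(h):=\operatorname{clip}(\eta\sigma(h)h^TB_j)$. Then

$$
\mathbb Ef\le t_j+\tfrac32\eta^2\|B_j\|^2,\qquad\mathbb Ef^2\le\eta^2\|B_j\|^2 .
$$

Lemma 5.1 and $\|u\|\le1$ give

$$
\mathbb EW_j\le e^{m(t_j-\eta^2\|B_j\|^2)}\le e^{m(t_j-t_j^2)}\le e^{\min\{mt_j,\,m/4\}}\le1+mt_j+\tfrac12m^2t_j^2e^{m/4}.
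$$

The last step uses $e^z\le1+z+\frac12z^2e^{m/4}$ for $z\le m/4$. By (5.2), $\langle t\rangle_y=0$ and $\langle t^2\rangle_y\le2^{1-m}\eta^2$. Moreover,

$$
me^{m/4}2^{-m}\le\frac1{e(\ln2-1/4)}<1 .
$$

Consequently $\mathbb E\langle W\rangle_y\le1+m\eta^2$, and Jensen's inequality yields

$$
\mathbb E\ln\langle W\rangle_y\le m\eta^2. \tag{5.4}
$$

Subtracting (5.4) from (5.3), the expected left side of (5.1) is at least $m(\eta\delta/5-8\eta^2)=m\delta^2/800=\tau m$. $\square$

**THEOREM 5.3.** *Under (A1)–(A4), for every $\epsilon>0$, Algorithm 4.1 returns an $\epsilon$-optimal point after solving at most $n^{C\omega/\epsilon}$ problems (3.1), where $C=111000$.*

*Proof.* An integer $\ell\ge1$ has $2^{\ell-1}$ representations as an ordered sum of positive integers. By (4.4), at most $2^{\ell-1}2^{24\ell}$ nodes have level $\ell$. The total number of nodes is therefore at most

$$
1+\frac12\sum_{\ell=1}^L2^{25\ell}\le2^{25L}\le n^{25\ln2/\tau}\le n^{C\omega/\epsilon}.
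$$

If $\epsilon\ge\Gamma$, every feasible point is $\epsilon$-optimal. Otherwise, let $x^*$ be optimal and suppose that $\vartheta_{\rm best}>\vartheta^*+\epsilon$ at termination. By Proposition 3.2, $Q(x^*)>\epsilon/2$ at every processed node.

The region (4.1) of the root contains $x^*$. Among processed nodes whose region contains $x^*$, choose $(y,\ell)$ with the largest level. Theorem 5.2 gives $m\ge1$ and $y'\in\mathcal Y_m$ with $x^*\in\mathcal X(y',\ell+m)$. This region is non-empty, so $\ell+m\le L$. Hence $(y',\ell+m)$ was also processed, a contradiction. We conclude that $\psi(x_{\rm best})\le\vartheta_{\rm best}\le\vartheta^*+\epsilon$. $\square$

SOC-B itself admits no bound independent of $K$.

**EXAMPLE 5.4.** Take an even number $K$ of equally weighted copies of $(1+x)/(1+x)$ on $[0,1]$. This is an instance of (1.1) with $n=\kappa=2$ and $\vartheta^*=1$. SOC-B introduces a variable $\gamma_k$ for each ratio and branches on $w_k=(\gamma_k+1+x)/2\in[1,3/2]$. On a box, its relaxed constraint is equivalent to

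$$
1+x\le\gamma_k(1+x)+(w_k-w_k^a)(w_k^b-w_k),\qquad w_k\in[w_k^a,w_k^b].
$$

It bisects a longest edge. In a box of depth at most $K/2$, no coordinate has therefore been bisected twice, and at least half have not been bisected at all. Set $x=1/2$, with $\gamma_k=1$ on the bisected coordinates and $\gamma_k=24/25$ on the others. This point is feasible for the relaxation and has value at most $49/50$. For $\epsilon<1/50$, every such box must be bisected, so SOC-B takes at least $2^{K/2}$ iterations.

## 6. Lower Bounds

### 6.1. A Cube in the Image of a Simplex

Assume the first condition in (1.2), and set

$$
\nu:=\min\{1,\kappa-1\},\quad g:=\max\{1,\lfloor\kappa-1\rfloor\},\quad s:=\Big\lfloor\sqrt{\frac{\nu\Gamma}{1024\,\epsilon}}\Big\rfloor\ge1,\quad\zeta:=\frac1{4s}.
$$

Since $\omega/2\le g\nu\Gamma\le\omega$, we have

$$
2^{-13}\,\omega/\epsilon\le gs^2\le2^{-10}\,\omega/\epsilon. \tag{6.1}
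$$

The following construction is a form of classical random access coding (cf. [3]).

**LEMMA 6.1.** *For $m\ge1$, let $N:=gs^2m$. There are $n_0\le(\omega/\epsilon)^42^m$ and linear forms $t_i^+,t_i^-$ on $\mathbb R^{n_0}$, $i\in[N]$, with coefficients in $\{0,g\}$, such that every $v\in[-1,1]^N$ has a point $x_v\in\Delta_{n_0}$ with*

$$
t_i^\pm(x_v)=\tfrac12\pm\zeta v_i,\qquad i\in[N].
$$

*Proof.* Section 4.1 provides a list $\mathcal H$ of at most $16s^8$ sign vectors of length $s^2$ satisfying (4.2). Consider the vectors $\sigma\otimes h$ with $\sigma\in\{\pm1\}^m$ and $h\in\mathcal H$. For any $w=(w_1,\dots,w_m)\in(\mathbb R^{s^2})^m$,

$$
\max_{\sigma,h}w^T(\sigma\otimes h)\ge\mathbb E\sum_l|w_l^Th|\ge\sum_l\frac{\|w_l\|}{\sqrt3}\ge\frac{\|w\|_1}{2s}.
$$

By separation, their convex hull contains $[-2\zeta,2\zeta]^{ms^2}$.

Index the variables by triples $(\alpha,\sigma,h)$ with $\alpha\in[g]$. Then $n_0\le16gs^82^m\le(\omega/\epsilon)^42^m$. For $i=(\alpha,i')\in[g]\times[ms^2]$, let $t_i^\pm$ have coefficient $g(1\pm(\sigma\otimes h)_{i'})/2$ at $(\alpha,\sigma,h)$, and coefficient zero outside group $\alpha$. Give each group mass $1/g$, distributed so that the conditional mean of $\sigma\otimes h$ is $2\zeta$ times the corresponding block of $v$. This defines $x_v$. $\square$

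Our ratios have the form $\varphi(t(x))$, where $t$ is a linear form with coefficients in $\{0,g\}$ and

$$
\varphi(t):=\frac{\Gamma t}{1+\nu t}.
$$

Constants are homogenized using $\mathbf 1^Tx=1$. On $[0,g]$, the denominator lies in $[1,\kappa]$ and $\varphi$ lies in $[0,\Gamma]$, so (A2) and (A3) hold. The function $\varphi$ is strictly increasing and concave, with $\varphi''\le-\nu\Gamma/4$ on $[0,1]$. For $\lambda\in[0,1]$, it follows that

$$
\Phi_\lambda(v):=\lambda\varphi(\tfrac12+\zeta v)+(1-\lambda)\varphi(\tfrac12-\zeta v)\quad\text{satisfies}\quad\Phi_\lambda''\le-16\epsilon\ \text{ on }[-1,1]. \tag{6.2}
$$

The function $\Phi:=\Phi_{1/2}$ is even, and so

$$
\Phi(v)\ge\Phi(1)+8\epsilon(1-v^2),\qquad|v|\le1. \tag{6.3}
$$

When both conditions in (1.2) hold, we take $m=\lfloor\frac14\log_2n\rfloor$. Then (6.1) gives

$$
n_0\le\sqrt n,\qquad2^{-15}\,\frac\omega\epsilon\ln n\le N\le\frac{\omega}{2\epsilon}\ln n. \tag{6.4}
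$$

An instance with fewer than $n$ variables is padded by repeating a column of the data.

### 6.2. Algorithms Based on Convex Programs

In the *convex program model*, an algorithm knows the ratios and $\mathcal U$ but accesses $\mathcal X$ only through an oracle. A query is a closed convex function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. The oracle returns $\min_{\mathcal X}f$ and, if this is finite, a minimizer $\bar x$. If $f$ is finite everywhere, it also returns some $\xi\in\partial f(\bar x)$ with $\xi^T(x-\bar x)\ge0$ on $\mathcal X$. All other computation is free, and the algorithm must work with any valid oracle.

Algorithm 4.1 uses one query per node. Indeed, for $f=\max_{p\in\mathcal U}\sum_kp_k\bar r_k$, Danskin's theorem gives $\xi=\sum_k\bar p_k\nabla\bar r_k(\bar x)$ for some maximizer $\bar p$. Any such $\bar p$ forms a saddle point with $\bar x$.

The proof below is a resisting oracle argument in the style of [21].

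**THEOREM 6.2.** *Assume (1.2). There are $K\le(\omega/\epsilon)\ln n$ ratios satisfying (A2) and (A3), and a singleton $\mathcal U$, with the following property. Suppose a randomized algorithm in the convex program model makes at most $T$ queries and, for every polytope $\mathcal X$ satisfying (A1), returns an $\epsilon$-optimal point with probability at least $1/2$. Then*

$$
T\ge\tfrac12\,n^{2^{-18}\omega/\epsilon}-1 .
$$

*Proof.* Give equal weight to the $2N$ ratios $\varphi(t_i^\pm(x))$. Then $\psi$ is concave on $\Delta_n$.

By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most an $e^{-N/8}$ fraction of $\{\pm1\}^N$. Greedy selection gives a code $\mathcal C\subset\{\pm1\}^N$ with minimum distance at least $N/4$ and $|\mathcal C|\ge e^{N/8}$. Define

$$
\mathcal X_0:=\operatorname{conv}\Big\{\frac{x_v+x_{v'}}2\ \Big|\ v,v'\in\mathcal C,\ v\ne v'\Big\},\qquad\mathcal X_v:=\operatorname{conv}(\mathcal X_0\cup\{x_v\}),\quad v\in\mathcal C .
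$$

We have $\psi(x_v)=\Phi(1)$. By (6.3), $\psi\ge\Phi(1)+2\epsilon$ at each of the midpoints, and by concavity this holds throughout $\mathcal X_0$. Thus no $\epsilon$-optimal point for $\mathcal X_v$ lies in $\mathcal X_0$.

We claim that *a convex set disjoint from $\mathcal X_0$ meets at most one $\mathcal X_v$.* Suppose it contains $\beta x_v+(1-\beta)z$ and $\beta'x_{v'}+(1-\beta')z'$, with $v\ne v'$ and $z,z'\in\mathcal X_0$. Necessarily $\beta,\beta'>0$. Combine the two points with weights proportional to $\beta'$ and $\beta$. The result gives equal weight to $x_v$ and $x_{v'}$ and so lies in $\mathcal X_0$. This contradiction proves the claim.

Fix an oracle for $\mathcal X_0$. If a query $f$ is finite everywhere, apply the claim to $\{x\mid\xi^T(x-\bar x)<0\}$. Otherwise apply it to $\{x\mid f(x)<\min_{\mathcal X_0}f\}$. In both cases, the answer for $\mathcal X_0$ is valid for all but at most one $\mathcal X_v$. Let the oracle for $\mathcal X_v$ give that answer whenever it is valid.

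Now fix the random choices of the algorithm. For all but at most $T$ codewords $v$, its run on $\mathcal X_v$ coincides with its run on $\mathcal X_0$. By the claim applied to a single point, the common output is $\epsilon$-optimal for at most one $\mathcal X_v$. The success probability, averaged over $v$, is therefore at most $(T+1)/|\mathcal C|$. The theorem follows from (6.4). $\square$

### 6.3. Explicitly Given Instances

The exponential time hypothesis (ETH) states that, for some $c_0>0$, 3-SAT with $N_0$ variables cannot be decided in time $\mathcal O(2^{c_0N_0})$ [13].

**THEOREM 6.3.** *Assume ETH. There are $c,\epsilon_0>0$ such that, for every fixed $\epsilon\in(0,\epsilon_0]$, no deterministic algorithm finds $\epsilon$-optimal points in time $\mathcal O(I^{c/\epsilon})$ for all instances of bit length $I$ with $\Gamma=1$, $\kappa=2$ and rational polytopes $\mathcal X,\mathcal U$ given by linear constraints.*

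*Proof.* Take a formula with $N_0$ variables and three literals per clause. Apply Lemma 6.1 with $g=1$ and $m=\lceil N_0/s^2\rceil$. Use the ratios $\varphi(t_i^\pm(x))$, and let $\mathcal U$ consist of the probability vectors with $p_{i,+}=p_{i,-}$ for all $i$.

Put $v_i(x):=(t_i^+(x)-\frac12)/\zeta$. Define $\mathcal X\subset\Delta_{n_0}$ by $t_i^++t_i^-=1$ and $|v_i|\le1$ for all $i$, together with one inequality per clause. This inequality requires the three literal values $\pm v_i$ of the clause to sum to at least $-1$. The set $\mathcal X$ is non-empty because $v=0$ is allowed, and on it $\psi=\max_i\Phi(v_i)$.

If the formula is satisfiable, then $\vartheta^*=\Phi(1)$. By (6.3), an $\epsilon$-optimal point has $v_i^2\ge7/8$ for all $i$. Its signs satisfy every clause, since three negative literal values would sum to less than $-1$. Checking these signs therefore decides satisfiability.

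The length of the instance and its construction time are at most $\operatorname{poly}(N_0)2^{c_1\epsilon N_0}$, for an absolute constant $c_1$. The assumed algorithm would decide 3-SAT in time $\operatorname{poly}(N_0)2^{\mathcal O(c+\epsilon)N_0}$. This contradicts ETH when $c$ and $\epsilon_0$ are small enough. $\square$

## 7. Mixed Binary Formulations

An *$\epsilon$-cover* of (1.1) is a family of convex sets $\mathcal S_1,\dots,\mathcal S_T\subset\mathcal X\times\mathbb R$ such that

$$
\{(x,\theta)\mid x\in\mathcal X,\ \theta\ge\psi(x)\}\subset\bigcup_i\mathcal S_i\subset\{(x,\theta)\mid x\in\mathcal X,\ \theta\ge\psi(x)-\epsilon\}.
$$

If the projection of a mixed binary convex formulation satisfies these inclusions, its feasible binary assignments give an $\epsilon$-cover. This applies to formulation (3.13) of [14] with sufficiently fine breakpoints. It equally applies to formulations with other branching variables or other convex constraints.

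### 7.1. General Ambiguity Sets

Maurey's sampling argument, combined with Proposition 3.1, gives an upper bound.

**PROPOSITION 7.1.** *Under (A1)–(A4), if $0<\epsilon\le\min\{\Gamma,\omega\}$, there is an $\epsilon$-cover with at most $n^{\lceil200(\omega/\epsilon)\ln(4K)\rceil}$ sets.*

*Proof.* See Appendix A.3. $\square$

For lower bounds we use the midpoint argument of Lubin, Vielma and Zadik [18]. If

$$
\psi\Big(\frac{x+x'}2\Big)>\frac{\psi(x)+\psi(x')}2+\epsilon, \tag{7.1}
$$

then no set of an $\epsilon$-cover contains both $(x,\psi(x))$ and $(x',\psi(x'))$.

**THEOREM 7.2.** *Assume (1.2) and $((\omega/\epsilon)\ln n)^2\le K\le n$. There is an instance satisfying (A1)–(A4), with $\mathcal X=\Delta_n$, at most $K$ ratios and a polyhedral ambiguity set, for which every $\epsilon$-cover has at least $n^{2^{-17}(\omega/\epsilon)\ln K}$ sets.*

*Proof.* Take $N$ and $n_0$ as in (6.4). Let $M$ be the largest power of two not exceeding $\sqrt K$, so that $M\ge K^{1/4}$. Let $H$ be a Hadamard matrix of order $M$. Use $Mn_0\le n$ variables, in blocks $x^1,\dots,x^M\in\mathbb R^{n_0}$, and define

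$$
t_{i,u}^\pm(x):=\sum_{l=1}^Mt_i^{\pm H_{ul}}(x^l),\qquad i\in[N],\ u\in[M].
$$

These forms have coefficients in $\{0,g\}$. The ratios are the $2NM\le K$ functions $\varphi(t^\pm_{i,u}(x))$.

Since $\varphi$ is strictly increasing, some $\lambda\in(0,1)$ satisfies $\Phi_\lambda(0)=\Phi_\lambda(1)$. Let $\mathcal U$ be the convex hull of the $NM$ distributions that put mass $\lambda$ on $(i,u,+)$ and mass $1-\lambda$ on $(i,u,-)$.

For $S=(u_1,\dots,u_N)\in[M]^N$, let $z_S$ be the point whose block $l$ is $x_v/M$ with $v=(H_{u_il})_{i\in[N]}$. The rows of $H$ are orthogonal, so

$$
t_{i,u}^\pm(z_S)=\tfrac12\pm\zeta\,\mathbf 1[u=u_i].
$$

Hence $\psi(z_S)=\Phi_\lambda(0)$. If $S$ and $S'$ differ in position $i$, the distribution indexed by $(i,u_i)$ and (6.2) give

$$
\psi\Big(\frac{z_S+z_{S'}}2\Big)\ge\Phi_\lambda(\tfrac12)\ge\Phi_\lambda(0)+2\epsilon .
$$

All pairs thus satisfy (7.1), and a cover needs at least $M^N\ge K^{N/4}$ sets. The theorem follows from (6.4). $\square$

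### 7.2. Wasserstein Ambiguity Sets

A Wasserstein ball consists of the distributions on the scenarios that can be reached from a nominal distribution at transportation cost at most a given radius. This is the type of ambiguity set used in the experiments of [14].

**THEOREM 7.3.** *Let $\Gamma=1/2$, $\kappa=2$ and $\epsilon=1/2000$. For every $n=256^q$ with integer $q\ge1$, there is an instance with $\mathcal X=\Delta_n$ and $K\le n$ for which every $\epsilon$-cover has at least $n^{(\ln n)/1000}$ sets. Its ambiguity set is a Wasserstein ball around the uniform distribution, for a suitable metric on the scenarios.*

*Proof.* Let $M=16^q$ and $N=4q$. Label the rows of a Hadamard matrix $H$ of order $M$ by words $u\in[16]^q$. Index the $n$ variables by $(l,\sigma)\in[M]\times\{\pm1\}^N$, and let $t_{i,u}(x)$ be the sum of the variables with $\sigma_i=H_{ul}$.

Scenario $(i,a,u)\in[N]\times[q]\times[16]^q$ has ratio $t_{i,u}/(1+t_{i,u})$. Thus $K=4q^216^q\le n$. Divide the scenarios into $16Nq$ equal clusters according to $i$, $a$ and the $a$th letter of $u$. Distinct scenarios have distance $1$ within a cluster and distance $10^4$ otherwise. The radius is $1$.

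Let $\psi_0(x)$ be the average, over clusters, of the largest ratio in the cluster. The radius allows any rearrangement within clusters, and it allows a mass of at most $10^{-4}$ to change clusters. Therefore

$$
\psi_0\le\psi\le\psi_0+1/20000. \tag{7.2}
$$

For $S=(u_1,\dots,u_N)\in[16]^{Nq}$, let $z_S$ be uniform on the $M$ indices $(l,(H_{u_il})_{i\in[N]})$. Then $t_{i,u}(z_S)$ equals $1$ if $u=u_i$ and $1/2$ otherwise. The values $t=1/2,\,3/4,\,1$ give the ratios $1/3,\,3/7,\,1/2$.

Fix a position $(i,a)$ and add its 16 cluster maxima. At $z_S$, the sum is $1/2+15/3=11/2$. At the midpoint of $z_S$ and $z_{S'}$, there are two cases:

- If $S$ and $S'$ differ at $(i,a)$, the sum is $6/7+14/3=11/2+1/42$.
- If they agree there, the sum is at least $3/7+15/3=11/2-3/42$.

If $S$ and $S'$ agree in at most one eighth of the positions, then $\psi_0$ at the midpoint exceeds its common value at the endpoints by at least

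$$
\frac1{16}\Big(\frac78\cdot\frac1{42}-\frac18\cdot\frac3{42}\Big)=\frac1{1344}>\frac1{2000}+\frac1{20000}.
$$

By (7.2), such a pair satisfies (7.1).

By Hoeffding's inequality, a random word agrees with a fixed word in more than one eighth of the positions with probability at most $e^{-Nq/128}$. Greedy selection gives at least $e^{q^2/32}\ge n^{(\ln n)/1000}$ words whose points pairwise satisfy (7.1). $\square$

On these instances, Algorithm 4.1 solves a number of SOCPs that is polynomial in $n$.

## 8. Concluding Remarks

In the range (1.2), the worst-case number of convex programs needed for (1.1), taken over all numbers of scenarios, is $n^{\Theta(\omega/\epsilon)}$. This holds both with and without distributional ambiguity. In the range of Theorem 7.2, uniform approximations pay an additional factor of order $\ln K$ in the exponent. Kim and Mehrotra preferred adaptive branching to their mixed binary formulation on computational grounds. Our results give a worst-case reason for that preference, provided that the branching directions also adapt to the worst-case distribution.

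We have not optimized the constants or analyzed finite precision, and we make no claim that Algorithm 4.1 is practical. It remains open whether a simple bisection rule guided by the multiplier $\bar p$ attains the same bound.

## Appendix A. Proofs

### A.1. Proof of Proposition 3.1

Drop the index $k$ and put $\rho=r(x)-r(y)$. Then $a=\rho(1+b)$ and $|\rho|\le\Gamma$, so $|\rho|\le|a|+\Gamma|b|$. Using $\Gamma\le\mu$,

$$
|\rho-a|=|\rho b|\le|ab|+\Gamma b^2\le\frac{a^2}{2\mu}+\frac{\mu b^2}2+\mu b^2=q .
$$

This proves part 1. By (A2), $1/\kappa\le1+b\le\kappa$ on $\Delta_n$. Hence

$$
a^2\le\Gamma^2\kappa(1+b)=\mu\omega(1+b).
$$

Expanding $(\kappa-1-b)(b+1-1/\kappa)\ge0$ gives $b^2\le(\kappa-1)^2(1+b)/\kappa=\omega(1+b)/\mu$. This proves part 2. $\square$

### A.2. Proof of Lemma 5.1

Use the inner product $(f_1,f_2):=\mathbb Ef_1f_2$. Let $P$ be the transition operator, $J$ the projection onto constants, and $F$ multiplication by $1+f$. Then $0\preceq P\preceq G:=(I+J)/2$. The expectation in the lemma equals

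$$
\big(F^{1/2}\mathbf 1,\ (F^{1/2}PF^{1/2})^{m-1}F^{1/2}\mathbf 1\big)\le(1+\mathbb Ef)\,\|F^{1/2}GF^{1/2}\|^{m-1}.
$$

The last norm equals $\|G^{1/2}FG^{1/2}\|$. Write a unit vector as $\alpha\mathbf 1+v$ with $\mathbb Ev=0$. The quadratic form of $G^{1/2}FG^{1/2}$ at this vector is

$$
\begin{aligned}
\mathbb E\big[(1+f)(\alpha+v/\sqrt2)^2\big]&\le(1-\|v\|^2)(1+\mathbb Ef)+\sqrt2\,\|f\|\|v\|+\tfrac7{12}\|v\|^2\\
&\le1+\mathbb Ef+\sqrt2\,\|f\|\|v\|-\tfrac14\|v\|^2\\
&\le1+\mathbb Ef+2\|f\|^2 .
\end{aligned}
$$

The expectation is therefore at most $(1+\mathbb Ef+2\mathbb Ef^2)^m$, which proves the lemma. $\square$

### A.3. Proof of Proposition 7.1

Indicate the center by a superscript. Let $m=\lceil200(\omega/\epsilon)\ln(4K)\rceil$. For each of the at most $n^m$ averages $y$ of $m$ vertices, let $\mathcal S_y$ consist of the pairs $(x,\theta)\in\mathcal X\times\mathbb R$ with

$$
q_k^y(x)\le\frac\epsilon2\quad(k\in[K]),\qquad\theta\ge\max_{p\in\mathcal U}\sum_kp_k\big(r_k(y)+a_k^y(x)\big)-\frac\epsilon2 .
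$$

This set is convex. By Proposition 3.1, the displayed maximum differs from $\psi(x)$ by at most $\epsilon/2$ wherever the quadratic constraints hold. It remains to show that each $x\in\mathcal X$ satisfies these constraints for some $y$.

Draw $m$ vertices independently with distribution $x$, and let $y$ be their average. For a sampled vertex $e_j$, consider the random variables $a_k^x(e_j)/\sqrt\mu$ and $\sqrt\mu\,b_k^x(e_j)$. They have mean zero. By Proposition 3.1, their variances are at most $\omega$ and their absolute values are at most $\sqrt{\kappa\omega}$. The hypothesis on $\epsilon$ gives $\kappa\epsilon\le2\omega$. By Bernstein's inequality, each of the $2K$ sample means exceeds $\sqrt\epsilon/8$ in absolute value with probability at most

$$
2\exp\Big(-\frac{m\epsilon/64}{2\omega+\sqrt{\kappa\omega\epsilon}/12}\Big)\le2\exp\Big(-\frac{m\epsilon}{192\,\omega}\Big)<\frac1{2K}.
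$$

Hence some $y$ satisfies $q_k^x(y)\le\epsilon/32$ and $|b_k^x(y)|\le1/8$ for all $k$. The identities

$$
b_k^y(x)=-\frac{b_k^x(y)}{1+b_k^x(y)},\qquad a_k^y(x)=-\frac{a_k^x(y)}{(1+b_k^x(y))^2}
$$

then give $q_k^y(x)\le16\,q_k^x(y)\le\epsilon/2$. $\square$
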